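\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{bm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\tp}{\mathsf T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Instabilities in Many-Component Mixtures With Composition Tuned to the Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spinodal of a mixture with many components and Gaussian random virial coefficients is known when the composition is chosen independently of the random interactions. Here we remove this restriction. In the limit of many components, with relative densities bounded above and below, we prove an exact variational formula for the highest spinodal temperature reachable by distributing a given list of densities among the species. The formula holds for all such lists simultaneously. It allows for partial control and for systematic interactions between finitely many types of species, and it contains the spinodal of Thewes, Kr\"uger and Sollich as the case of no control. For a constant mean interaction, full control can raise the spinodal strictly whenever the limiting density distribution is not a point mass. If, in addition, no species lies isolated above that distribution, tuning can lower a condensation spinodal but cannot lower a demixing one. For demixing, this determines the entire range of spinodal temperatures.
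\end{abstract}

\maketitle

A living cell contains thousands of molecular species, and their separation into liquid droplets helps to organize its interior~\cite{Berry}. Whether such a mixture is stable depends on how the species interact and on how much of each is present. A cell can regulate the amounts, and so can an experimenter. It is therefore natural to ask how far the stability limit of one given mixture can be moved by changing its composition.

Sear and Cuesta~\cite{SC} obtained the spinodal of an equimolar mixture with random virial coefficients. Later work considered simulations~\cite{JF}, partly structured interactions~\cite{CNV} and the stability of numerically computed coexisting phases~\cite{BO}. Thewes, Kr\"uger and Sollich~\cite{TKS} used free probability to find the spinodal for a general distribution of densities, and identified a form of demixing that is localized on the most abundant species. The underlying problem, a diagonal or deterministic matrix plus a Wigner matrix, has been treated rigorously and in considerable generality~\cite{LS,BCSH,CEH}.

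The results of Refs.~\cite{TKS,LS,BCSH,CEH} require the added matrix, here the composition, to be independent of the random part. They describe a composition chosen blindly. A composition selected for its effect on phase behavior is correlated with the interactions, and these results do not apply to it.

In this letter we allow the composition to depend on the interactions in any way. The distribution of densities then no longer fixes the spinodal, but leaves a window of possible temperatures. We find the top of this window exactly. For demixing without an isolated dominant species, we show that the bottom is the curve of Ref.~\cite{TKS}.

\textit{Model and general results}: We use the free energy density of Ref.~\cite{TKS},
\begin{equation}
f=\frac12\sum_{\alpha,\gamma=1}^M\rho_\alpha\epsilon_{\alpha\gamma}\rho_\gamma
+T\sum_{\alpha=1}^M\rho_\alpha\ln\rho_\alpha+T\rho_0\ln\rho_0 ,
\end{equation}
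with total density $\rho\in(0,1)$, solvent density $\rho_0=1-\rho$ and $\rho_\alpha=\rho y_\alpha/M$. Each species has a non-random \emph{type} $\tau_\alpha$ from a fixed finite set, and
\[
\epsilon_{\alpha\gamma}=-b(\tau_\alpha,\tau_\gamma)+\tilde sM^{1/2}\eta_{\alpha\gamma}.
\]
Here $b$ is a symmetric function, $\tilde s>0$, and $\bm\eta$ is symmetric with independent standard Gaussian entries on and above the diagonal. Throughout, the relative densities $y_\alpha$ lie in $[1/L,L]$, and $M\to\infty$ at fixed $\rho,\tilde s,b,L$.

Put $\bm W=\bm\eta/\sqrt M$. The Hessian of $f$ is positive semidefinite exactly when $T\ge T_s(\bm y)$, where
\begin{equation}
T_s(\bm y)=\max_{\bm\sigma\ne0}
\frac{-\frac{\tilde s}{M}\bm\sigma^\tp\bm W\bm\sigma+\frac1{M^2}\sum b(\tau_\alpha,\tau_\gamma)\sigma_\alpha\sigma_\gamma}
{\frac1{\rho M}\sum\sigma_\alpha^2/y_\alpha+\frac1{\rho_0}\big(\frac1M\sum\sigma_\alpha\big)^2}.
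\label{Ts}
\end{equation}
We normalize the maximizer as $\bm\sigma=\sqrt M\bm v$, so that the unit vector $\bm v$ is the instability direction. Physical compositions have $M^{-1}\sum y_\alpha=1$, but we use (\ref{Ts}) as a definition for all $\bm y$.

Write $\bm y'\sim\bm y$ if $\bm y'$ arises by permuting densities among species of the same type. A single type means full control over which species receives which density. If $y_\alpha$ is a function of the type, there is no control. Let $\pi_{\bm y}$ be the histogram, i.e.\ the empirical law, of the pairs $(\tau_\alpha,y_\alpha)$, and let $y_{\max}=\max_\alpha y_\alpha$.

Our formula involves one representative species. Take a standard Brownian motion $B$ and a $\sigma$-field $\F_0$ independent of it. We may always enlarge $\F_0$ by further independent variables. Let $\F_t$ be generated by $\F_0$ and by $B$ up to time $t$. For a square integrable, $\F_1$-measurable variable $\sigma$, put $\sigma_t=\E[\sigma|\F_t]$ and define the seminorm $N$ by
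\begin{equation}
N(\sigma)^2=\sup_{0\le t<1}\frac{2}{(1-t)^2}\int_t^1\E(\sigma-\sigma_r)^2\,dr .
\end{equation}
An $\F_1$-measurable triple $(\tau,y,\sigma)$ is \emph{admissible} for a law $\pi$ if $(\tau,y)$ has law $\pi$, $\tau$ is $\F_0$-measurable, $\E\sigma^2\le1$ and $N(\sigma)\le1$. If $y\le Y\le L$ under $\pi$, define
\begin{equation}
\Theta(\pi,Y)=\sup\frac{2\tilde s\,\E[\sigma B_1]+\E[b(\tau,\tau')\sigma\sigma']}
{\rho^{-1}\big(\E[\sigma^2/y]+\ell/Y\big)+\rho_0^{-1}(\E\sigma)^2}.
\label{Theta}
\end{equation}
The supremum runs over admissible triples, $(\tau',\sigma')$ is an independent copy of $(\tau,\sigma)$, and $\ell=1-\E\sigma^2$. One can think of $B_1$ as the random field exerted by the other species, and of $\ell$ as the localized weight of the instability. The density $y$ may respond to the field, while the type may not.

\begin{theorem}\label{t1}
Almost surely, as $M\to\infty$,
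\begin{equation}
\sup_{\bm y\in[1/L,L]^M}\Big|\max_{\bm y'\sim\bm y}T_s(\bm y')-\Theta(\pi_{\bm y},y_{\max})\Big|\to0 .
\label{main}
\end{equation}
Moreover, take any compositions, possibly depending on $\bm\eta$, with $\pi_{\bm y}\to\pi$, $y_{\max}\to Y$ and $T_s(\bm y)\to\Theta(\pi,Y)$. Then the histograms of $(\tau_\alpha,y_\alpha,\sqrt Mv_\alpha)$ are at vanishing L\'evy--Prokhorov distance from the laws of a maximizing sequence for (\ref{Theta}).
\end{theorem}

Because (\ref{main}) is uniform, one can also optimize over the list of densities. The proofs are in the Supplemental Material below. They treat the joint optimization over $\bm y'$ and $\bm\sigma$ as a spin glass and use the Parisi formula~\cite{Parisi,CM}. Its control representation is due to Auffinger and Chen~\cite{AC}. The idea of turning it into a supremum over martingales is due to Mourrat~\cite{Mourrat}, and a ground state version for $\pm1$ spins appears in Ref.~\cite{CGKLM}. We need such a formula for prescribed histograms of unbounded spins, including localized vectors.

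We next take a single type, so that $b$ is a constant. Let $\langle\cdot\rangle$ denote the average over a density distribution $p$ with $\langle y\rangle=1$, and put $a=a_w(y)=y/(w-y)$. Define
\begin{align}
T_D&=\min_{w\ge Y}\tilde s\rho w\sqrt{\langle a\rangle},\label{TD}\\
T_0&=\min_{w\ge Y}\max\Big\{\tilde s\rho w\sqrt{\langle a\rangle},\
\frac{b}{\rho_0^{-1}+(\rho w\langle a\rangle)^{-1}}\Big\}.\label{T0}
\end{align}
Example 1 shows that $T_0$ is the spinodal of Ref.~\cite{TKS}. It describes demixing if $T_0=T_D$ and condensation if $T_0>T_D$.

\begin{theorem}\label{t2}
Let $b$ be constant. Take non-random lists of densities whose histograms converge to a law $p$ that is not a point mass, with $y_{\max}\to Y$. Let $\mathcal S_M$ be the set of spinodal temperatures of all $M!$ assignments to the species, and put $T_+=\Theta(p,Y)$. The following hold almost surely.

(a) $\max\mathcal S_M\to T_+$, and $T_+>T_0$. The distance from any point of $[T_0,T_+]$ to $\mathcal S_M$ tends to zero.

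(b) If $Y=\max\operatorname{supp}p$ and $T_0=T_D$, then $\mathcal S_M\to[T_0,T_+]$ in Hausdorff distance.

(c) If $Y=\max\operatorname{supp}p$ and $T_0>T_D$, then
\[
T_D\le\liminf\min\mathcal S_M\le\limsup\min\mathcal S_M<T_0 .
\]
\end{theorem}

We do not determine the exact lower endpoint in case (c), or when $Y>\max\operatorname{supp}p$.

\textit{Example 1: No tuning.} Let $b$ be constant, and restrict (\ref{Theta}) to $\F_0$-measurable $y$. For every $w\ge Y$,
\begin{equation}
\E[\sigma^2/y]+\ell/Y\ge\big(1+\E[\sigma^2/a]\big)/w ,
\label{wineq}
\end{equation}
with equality if $\ell=0$ or $w=Y$. As $y$ is independent of $B$, Bessel's inequality gives $\langle a\rangle\E[\sigma^2/a]\ge(\E\sigma B_1)^2+(\E\sigma)^2$. Hence the quotient in (\ref{Theta}) is at most the maximum in (\ref{T0}).

To attain this bound, note that $w^2\langle a\rangle$ is convex, with derivative $w(\langle a\rangle-\langle a^2\rangle)$. For $b>0$ the second entry in (\ref{T0}) decreases with $w$. The optimal $w$ is thus either the minimizer in (\ref{TD}), or a point to its right where the two entries agree. In both cases $\langle a^2\rangle\le\langle a\rangle$ and $T_0=\tilde s\rho w\sqrt{\langle a\rangle}$. Take
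\begin{equation}
\sigma=a\,(B_1+\kappa)/\sqrt{\langle a\rangle},
\label{free}
\end{equation}
with $\kappa=0$ in the first case and $\kappa^2=\langle a\rangle/\langle a^2\rangle-1$ in the second. Then $N(\sigma)^2=\langle a^2\rangle/\langle a\rangle\le\E\sigma^2\le1$, and either $\ell=0$ or $w=Y$. Substitution gives the value $T_0$.

Now take non-random compositions with limits $p$ and $Y$, and let the types be density bins of width $\delta$. Rearranging within bins changes $T_s$ by $O(\delta)$. Likewise, every admissible $y$ is within $\delta$ of an $\F_0$-measurable variable with the same law. Theorem~\ref{t1} therefore gives $T_s\to T_0$.

The relation $T_0^2=\tilde s^2\rho^2w^2\langle a\rangle$ is Eq.~(3) of Ref.~\cite{TKS}, with $z=-T_0/(\tilde s^2\rho w)$. The maximizer (\ref{free}) also reproduces the condensation overlap $(\E\sigma)^2=\kappa^2\langle a\rangle$ and, for demixing, the localized weight $\ell=1-\langle a^2\rangle/\langle a\rangle$ found there.

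\textit{Example 2: Nearly uniform composition.} In this example and the next we allow full control and assume $b\rho_0\le2\tilde s\rho$. Jensen's inequality gives $T_D\ge2\tilde s\rho$, so $T_0=T_D$. Let $g$ be a standard Gaussian, and let $y_*(g)$ be the nondecreasing function of $|g|$ with law $p$.

The quotient in (\ref{Theta}) is at most the larger of $b\rho_0$ and its value with both $(\E\sigma)^2$ terms removed. By (\ref{wineq}), Cauchy--Schwarz and $2\sqrt x\le1+x$, the latter is at most $\tilde s\rho w\sqrt{\E[aB_1^2]}$. The rearrangement inequality then yields, for all $w\ge Y$,
\begin{equation}
\frac{2\tilde s\rho}{\E[g^2/y_*(g)]}\le T_+\le\tilde s\rho w\sqrt{\E[g^2a_w(y_*(g))]},
\label{bounds}
\end{equation}
since the right side is at least $T_D\ge b\rho_0$. The lower bound comes from $\sigma=B_1$ and $y=y_*(B_1)$.

Let $y_\alpha=1+\delta x_\alpha$, with $x_\alpha$ bounded and of mean zero, and write $y_*=1+\delta x_*$. Setting $w=2$ in (\ref{TD}) and (\ref{bounds}) gives
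\begin{align*}
T_0&=2\tilde s\rho\,[1+O(\delta^2)],\\
T_+&=2\tilde s\rho\,\big[1+\delta\,\E[g^2x_*(g)]+O(\delta^2)\big].
\end{align*}
A weak imbalance thus acts at second order when it is assigned blindly, but at first order when it is tuned. For $x=\pm1$ with equal weights, $\E[g^2x_*]\approx0.857$.

\textit{Example 3: One dominant species.} Let one species have relative density $Y>\max\operatorname{supp}p$, and suppose that $y_*$ is Lipschitz and not constant. Put $\phi(g)=g\,a_Y(y_*(g))$ and assume
\begin{equation}
\E[\phi'(g)^2]\le\E[g\phi(g)].
\label{AT}
\end{equation}
This holds for all large $Y$, as the two sides are of order $Y^{-2}$ and $Y^{-1}$. Take $y=y_*(B_1)$ and $\sigma=\phi(B_1)/\sqrt{\E[g\phi]}$. The Gaussian Poincar\'e inequality and (\ref{AT}) give $\E(\sigma-\sigma_t)^2\le1-t$. Since also $\sigma_0=0$, this pair is admissible. It attains the upper bound (\ref{bounds}) at $w=Y$, so
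\begin{equation}
T_+=\tilde s\rho Y\sqrt{\E\Big[\frac{g^2y_*(g)}{Y-y_*(g)}\Big]} .
\end{equation}
For $p$ uniform on $[\frac12,\frac32]$ one has $\E[g^2y_*]=1+1/\pi$, and hence $T_+/T_0\to\sqrt{1+1/\pi}$ as $Y\to\infty$.

The instability direction follows as well. Because $T_+>b\rho_0$, a maximizing sequence must asymptotically saturate each inequality leading to (\ref{bounds}). As $a$ is bounded above and below, this forces $\sigma-aB_1/\sqrt{\E[aB_1^2]}\to0$ in $L^2$, and $(y,|B_1|)$ tends in law to the monotone coupling. By Theorem~\ref{t1}, the histogram of $\sqrt Mv_\alpha$ at the optimal composition converges to the law of $\phi(g)/\sqrt{\E[g\phi]}$. The remaining weight $1-\E[\phi^2]/\E[g\phi]$ is carried by $o(M)$ species.

In summary, for bounded relative densities we have extended the spinodal of Ref.~\cite{TKS} to compositions that depend on the interactions, and have found the highest spinodal temperature that such tuning can produce. Without an isolated dominant species, tuning also separates the two classical instabilities. Both can be promoted by reassigning non-uniform densities, but only condensation can be delayed. How far it can be delayed remains open.

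\onecolumngrid
\section*{Supplemental Material}

\subsection*{A. Preliminaries}

Adding an independent diagonal matrix of norm $O(\sqrt{\ln M/M})$ turns $\bm W$ into a GOE matrix and changes all $T_s(\bm y)$ by $o(1)$. We therefore assume that $\bm W$ is GOE, so that
\[
\E[(\bm\sigma^\tp\bm W\bm\sigma)(\bm\sigma'^\tp\bm W\bm\sigma')]=2(\bm\sigma\cdot\bm\sigma')^2/M .
\]
Almost surely $\|\bm W\|\le3$ for large $M$. For $|\bm\sigma|^2=M$ the denominator of (\ref{Ts}) is at least $1/(\rho L)$, as is that of (\ref{Theta}). Thus $T_s$ is Lipschitz in $\bm W$ for the operator norm and, when $\|\bm W\|\le3$, in $\bm y$ for the maximum norm. By Gaussian concentration, the maximum or minimum of $T_s$ over any non-random family deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cM\varepsilon^2}$.

The first lemma creates slack in the constraint $N\le1$.

\begin{lemma}\label{slack}
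Suppose $\int_t^1\E(\sigma-\sigma_r)^2dr\le(1-t)^2/2+\varepsilon$ for all $t$. Obtain $\sigma^\delta$ from $\sigma$ by replacing the path $(B_t)$ with $(B_{(1-\delta)t}/\sqrt{1-\delta})$. Then $\E[\sigma^\delta B_1]=\sqrt{1-\delta}\,\E[\sigma B_1]$, and every $\F_{1-\delta}$-measurable $\hat\sigma$ satisfies
\[
N(\hat\sigma)\le\sqrt{1-\delta+2\varepsilon/\delta^2}+\sqrt{2/\delta}\,\|\hat\sigma-\sigma^\delta\|_2 .
\]
\end{lemma}

\noindent\emph{Proof.} The variable $\sigma^\delta$ is $\F_{1-\delta}$-measurable, which gives the first claim. For such variables only $t\le1-\delta$ contributes to $N$, and $N\le\sqrt{2/\delta}\,\|\cdot\|_2$. For these $t$, a change of variables gives
\[
\int_t^1\E(\sigma^\delta-\sigma^\delta_r)^2dr\le\frac{(1-\delta-t)^2}{2(1-\delta)}+\varepsilon\le(1-\delta)\frac{(1-t)^2}2+\varepsilon .
\]
Now use the triangle inequality for $N$. \hfill$\square$

\begin{lemma}\label{cont}
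$\Theta(\pi,Y)$ is continuous on its compact domain, with the weak topology for $\pi$.
\end{lemma}

\noindent\emph{Proof.} Since $\sigma=0$ is admissible, we need only consider triples with nonnegative quotient. Clip $\sigma$ to $[-K,K]$. Clipping is 1-Lipschitz, so it does not increase conditional variances, and the triple stays admissible. The quantity
\[
\E[\sigma^2/y]+\ell/Y=1/Y+\E[\sigma^2(1/y-1/Y)]
\]
does not increase. All other terms of (\ref{Theta}) change by $O(K^{-1/2})$, by H\"older's inequality and $\mathbb P(|\sigma|>K)\le K^{-2}$. Clipping therefore costs at most $O(K^{-1/2})$, uniformly in $(\pi,Y)$.

Let $(\hat\pi,\hat Y)$ be close to $(\pi,Y)$. Using fresh $\F_0$-measurable randomness, first couple a type $\hat\tau$ maximally to $\tau$. Then couple the conditional laws of the densities monotonically. This gives $(\hat\tau,\hat y)$ with law $\hat\pi$, with $\hat\tau$ being $\F_0$-measurable and $\mathbb P(\hat\tau\ne\tau)+\E|\hat y-y|$ small. For $|\sigma|\le K$ the quotient changes little. The argument is symmetric in the two laws. \hfill$\square$

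\subsection*{B. Ground states with a prescribed histogram}

Let $\X\subset\mathbb R$ be a finite set containing $0$. For a law $\mu$ of $(\tau,\sigma)$ with $\sigma\in\X$ and $\E\sigma^2=1$, put
\[
e(\mu)=\sup\{2\E[\sigma B_1]:\ (\tau,\sigma)\text{ has law }\mu,\ \tau\text{ is $\F_0$-measurable},\ N(\sigma)\le1\}.
\]
For a histogram $\mu_M$ that can be realized with $M$ species, let $G_M(\mu_M)$ be the expected maximum of $M^{-1}\bm\sigma^\tp\bm W\bm\sigma$ over all $\bm\sigma$ for which $(\tau_\alpha,\sigma_\alpha)$ has histogram $\mu_M$.

\begin{lemma}\label{gs}
If $\mu_M\to\mu$ with $\X$ fixed, then $G_M(\mu_M)\to e(\mu)$. If $\mu$ itself can be realized with $M$ species, then $G_M(\mu)\le e(\mu)$.
\end{lemma}

We use the following known form of the Parisi formula. Let $\beta>0$, let the type frequencies converge to $\nu$, and put $h(\bm\sigma)=\beta\bm\sigma^\tp\bm W\bm\sigma-\beta^2|\bm\sigma|^4/M$. For every function $V(\tau,\sigma)$,
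\begin{equation}
P(V):=\lim_{M\to\infty}\frac1M\E\ln\sum_{\bm\sigma\in\X^M}e^{h(\bm\sigma)+\sum_\alpha V(\tau_\alpha,\sigma_\alpha)}
=\inf_{Q,\zeta}\Big\{\sum_\tau\nu(\tau)\Phi_\tau(0,0)+2\beta^2\int_0^Qt\,(1-\zeta(t))\,dt\Big\}.
\label{parisi}
\end{equation}
Here $Q\ge1$, $\zeta:[0,Q]\to[0,1]$ is a nondecreasing step function, and
\[
\partial_t\Phi_\tau+2\beta^2\big[\partial_x^2\Phi_\tau+\zeta\,(\partial_x\Phi_\tau)^2\big]=0,\qquad
\Phi_\tau(Q,x)=\ln\sum_{\sigma\in\X}e^{x\sigma-2\beta^2Q\sigma^2+V(\tau,\sigma)} .
\]
This is a special case of the Parisi formula with self-overlap correction for convex vector spin models (Ref.~\cite{CM}, Theorem~1.1 and Sec.~8). Indeed, for rational $\nu$, group the species into identical blocks of size $n$, as in Ref.~\cite{Chen}. The covariance function of the block spins is $\xi(R)=2\beta^2(\operatorname{Tr}R)^2/n$. It is convex, and its gradient is a multiple of the identity, so the single-block term factorizes into the terms $\Phi_\tau$. General $\nu$ follows by continuity, since $V(\tau,0)\le\Phi_\tau(0,0)\le\ln\sum_\sigma e^{V(\tau,\sigma)}$.

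\medskip
\noindent\emph{Proof of Lemma~\ref{gs}. Step 1: fixing the histogram.}
For a histogram with any second moment, let $F_M(\mu_M)=M^{-1}\E\ln\sum e^{h(\bm\sigma)}$, with the sum restricted to that histogram. We apply the Guerra--Toninelli interpolation~\cite{GT} between two independent systems of sizes $M_1,M_2$ and one of size $M=M_1+M_2$, on the product of the two constraint sets. The correction in $h$ cancels the diagonal term of the derivative. What remains is the Gibbs average of $\beta^2(M_1R_1^2+M_2R_2^2-MR^2)\ge0$, where $R_1,R_2,R$ are the normalized overlaps of two replicas. Hence
\[
MF_M\Big(\frac{M_1\mu_1+M_2\mu_2}M\Big)\ge M_1F_{M_1}(\mu_1)+M_2F_{M_2}(\mu_2).
\]
Changing, adding or removing $o(M)$ spins changes $F_M$ by $o(1)$. It follows that $F_M(\mu_M)\to F(\mu)$ for a continuous concave function $F$, and that $F_M(\mu)\le F(\mu)$ for realizable $\mu$.

There are only polynomially many histograms. Concentration therefore gives $P(V)=\max_\mu\{F(\mu)+\mu(V)\}$, where $\mu$ has type marginal $\nu$ and $\mu(V)=\int V\,d\mu$. By concavity,
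\begin{equation}
F(\mu)=\inf_V\{P(V)-\mu(V)\}.
\label{leg}
\end{equation}
If $\mu$ has unit second moment, then $F_M(\mu_M)+\beta^2-\beta G_M(\mu_M)$ lies in $[0,\ln|\X|]$ up to $o(1)$, and exactly so if $\mu_M=\mu$. Both claims of the lemma thus follow from
\begin{equation}
\lim_{\beta\to\infty}\big(F(\mu)+\beta^2\big)/\beta=e(\mu).
\label{goal}
\end{equation}

\emph{Step 2: control representation.}
It\^o's formula and completing the square give, as in Ref.~\cite{AC},
\[
\Phi_\tau(0,0)=\sup_u\E\Big[\Phi_\tau\Big(Q,\,2\beta B_Q+4\beta^2\int_0^Q\zeta u_t\,dt\Big)-2\beta^2\int_0^Q\zeta u_t^2\,dt\Big],
\]
where $u$ is bounded and adapted. Replacing the sum in $\Phi_\tau(Q,\cdot)$ by its largest term lowers this by at most $\ln|\X|$. That maximum can be written as a supremum over $\F_Q$-measurable variables $\sigma\in\X$. For given $\sigma$, the best control is $u_t=\sigma_t$. The expression in braces in (\ref{parisi}) therefore lies between $\sup_\sigma\mathcal L$ and $\sup_\sigma\mathcal L+\ln|\X|$, where
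\[
\mathcal L=2\beta\E[\sigma B_Q]+\E V(\tau,\sigma)+2\beta^2\int_0^Q\big[\zeta\,\E\sigma_t^2-\E\sigma^2+t(1-\zeta)\big]dt
\]
and $\tau$ is $\F_0$-measurable with law $\nu$. For $\F_1$-measurable $\sigma$, put $\Gamma_\sigma(t)=\int_t^1(\E\sigma_r^2-r)\,dr$. Then
\begin{equation}
\int_t^1\E(\sigma-\sigma_r)^2dr=\frac{(1-t)^2}2-\Gamma_\sigma(t)+(1-t)(\E\sigma^2-1).
\label{gamma}
\end{equation}

\emph{Step 3: lower bound.}
Let $\sigma$ be as in the definition of $e(\mu)$, so that $\Gamma_\sigma\ge0$. For all $V,Q,\zeta$,
\[
\mathcal L-\mu(V)+\beta^2=2\beta\E[\sigma B_1]+2\beta^2\int_0^1\zeta\,(\E\sigma_t^2-t)\,dt+2\beta^2\int_1^Q(1-\zeta)(t-1)\,dt .
\]
The last integral is nonnegative. So is the first, which is a nonnegative combination of values of $\Gamma_\sigma$ because $\zeta$ is nonnegative and nondecreasing. By (\ref{leg}), $F(\mu)+\beta^2\ge\beta e(\mu)$.

\emph{Step 4: upper bound.}
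Let $\mathcal K$ be the closure of the set of triples $(2\E[\sigma B_1],\operatorname{law}(\tau,\sigma),\Gamma_\sigma)$, over all $\F_1$-measurable $\sigma\in\X$, with $\Gamma_\sigma\in C[0,1]$. It is compact by the Arzel\`a--Ascoli theorem. It is convex, because two choices of $\sigma$ can be mixed using an independent $\F_0$-measurable coin.

We claim that $(x,\mu,\Gamma)\in\mathcal K$ and $\Gamma\ge0$ imply $x\le e(\mu)$. Take an approximating sequence. By (\ref{gamma}), it satisfies the hypothesis of Lemma~\ref{slack} with $\varepsilon\to0$. Fix $\delta$, and use fresh $\F_0$-measurable randomness to alter $\sigma^\delta$ on an event of vanishing probability, so that its joint law with $\tau$ becomes exactly $\mu$. The result is $\F_{1-\delta}$-measurable, and eventually it has $N\le1$. Hence $\sqrt{1-\delta}\,x\le e(\mu)$, and $\delta\to0$ proves the claim.

For $\varepsilon>0$, the Hahn--Banach theorem now separates $\mathcal K$ strictly from the closed convex set $\{(x,\mu,\Gamma):x\ge e(\mu)+\varepsilon,\ \Gamma\ge0\}$. We obtain $c\ge0$, a function $U(\tau,\sigma)$ and a finite positive measure $m$ on $[0,1]$ such that
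\[
2c\,\E[\sigma B_1]+\E U-\mu(U)+\int\Gamma_\sigma\,dm<c\,(e(\mu)+\varepsilon)\qquad\text{for all }\sigma .
\]
Testing this with an $\F_0$-measurable pair of law $\mu$ shows that $c>0$, so we may take $c=1$. With $\lambda(t)=m([0,t])/2$, the integral equals $2\int_0^1\lambda(t)(\E\sigma_t^2-t)\,dt$. At the cost of another $\varepsilon$, we may take $\lambda$ to be a nondecreasing step function. For $\beta\ge\sup\lambda$, choose $Q=1$, $\zeta=\lambda/\beta$ and $V=\beta U+2\beta^2\sigma^2$. Then, for all $\sigma$,
\[
\mathcal L-\mu(V)+\beta^2=\beta\Big[2\E[\sigma B_1]+\E U-\mu(U)+2\int_0^1\lambda\,(\E\sigma_t^2-t)\,dt\Big]\le\beta\,(e(\mu)+2\varepsilon).
\]
Thus $F(\mu)+\beta^2\le\beta(e(\mu)+2\varepsilon)+\ln|\X|$. Together with Step 3 this proves (\ref{goal}). \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{t1}}

We apply Lemma~\ref{gs} to $-\bm W$, which is again GOE.

\emph{Upper bound.} Fix a small $\varepsilon>0$. Given $\bm\sigma$ with $|\bm\sigma|^2=M$, round each entry toward zero to $\varepsilon j_\alpha$ with $j_\alpha\in\mathbb Z$, and rescale to norm $\sqrt M$. The resulting vector $\hat{\bm\sigma}$ satisfies $|\hat{\bm\sigma}-\bm\sigma|\le2\varepsilon\sqrt M$.

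Since $\sum j_\alpha^2\le M/\varepsilon^2$, at most $M^{1/3}/\varepsilon^2$ entries have $|j_\alpha|>M^{1/3}$. The histogram $\hat\mu$ of $(\tau_\alpha,\hat\sigma_\alpha)$ is fixed by the types and values of these entries, together with the counts of the smaller values in each type. It therefore has only $\exp[O(M^{1/3}\ln M)]$ possibilities. The finite-$M$ inequality of Lemma~\ref{gs} holds for every finite alphabet, so it applies to each of them. Gaussian concentration and a union bound give, almost surely for large $M$,
\[
-M^{-1}\hat{\bm\sigma}^\tp\bm W\hat{\bm\sigma}\le e(\hat\mu)+\varepsilon\qquad\text{for all }\bm\sigma .
\]

Now take any $\bm y$, and let $\bm\sigma=\sqrt M\bm v$ be its maximizer in (\ref{Ts}). Choose random variables $(\tau,\sigma)$ of law $\hat\mu$ that attain $e(\hat\mu)$ within $\varepsilon$. Use fresh randomness to attach a variable $y$, so that the law of $(\tau,y,\sigma)$ is the histogram of $(\tau_\alpha,y_\alpha,\hat\sigma_\alpha)$. This triple is admissible for $\pi_{\bm y}$, has $\ell=0$, and has quotient at least $T_s(\bm y)-O(\varepsilon)$. Hence $T_s(\bm y)\le\Theta(\pi_{\bm y},y_{\max})+O(\varepsilon)$ for all $\bm y$ simultaneously.

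This also proves the statement about $\bm v$. Clip the triple just constructed and recouple it to $\pi$, as in Lemma~\ref{cont}. Letting $\varepsilon\to0$ and $K\to\infty$ slowly with $M$ gives the required maximizing sequence.

\emph{Lower bound.} First take non-random compositions with $(\pi_{\bm y},y_{\max})\to(\pi,Y)$, and a triple admissible for $\pi$. Apply the time change of Lemma~\ref{slack} to $y$ and $\sigma$, and round $\sigma^\delta$ toward zero to finitely many values. A fine enough rounding preserves admissibility. So, at an arbitrarily small cost in the quotient, we may assume that $\sigma$ takes finitely many values.

To realize the localized weight, introduce an auxiliary type $*$. On an independent $\F_0$-measurable event of probability $\varepsilon$, replace $(\tau,\sigma)$ by $(*,\sqrt{\ell_\varepsilon/\varepsilon})$, where $\ell_\varepsilon=1-(1-\varepsilon)\E\sigma^2$. This does not increase $N$. The new law $\mu_\varepsilon$ has unit second moment, and $e(\mu_\varepsilon)\ge2(1-\varepsilon)\E[\sigma B_1]$.

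Set aside one species $\alpha_0$ of density $y_{\max}$. To the other $M-1$ species add auxiliary ones of type $*$, for a total of $M'=\lceil M/(1-\varepsilon)\rceil$. Let $\bm W'$ be a GOE matrix of that size. By Lemma~\ref{gs} and concentration, with probability tending to one there is a vector $\bm\sigma'$, constant on the auxiliary species, whose histogram tends to $\mu_\varepsilon$ and for which
\[
-\bm\sigma'^\tp\bm W'\bm\sigma'/M'\ge2(1-\varepsilon)\E[\sigma B_1]-o(1).
\]
This vector lies in the fixed $M$-dimensional space spanned by the $M-1$ original coordinates and the constant unit vector on the auxiliary ones. By rotation invariance, the compression of $\bm W'$ to that space has the law of $\sqrt{M/M'}\,\bm W$. We identify the two, assigning the last basis vector to $\alpha_0$. This yields a trial vector for (\ref{Ts}) with $\sigma_{\alpha_0}^2=(\ell_\varepsilon+o(1))M'$.

Among the other species, the histograms of $(\tau_\alpha,\sigma_\alpha)$ and $(\tau_\alpha,y_\alpha)$ converge to the corresponding marginals of $(\tau,y,\sigma)$. We can therefore permute their densities within types so that the joint histogram converges to the law of $(\tau,y,\sigma)$. The quotient in (\ref{Ts}) is then at least that in (\ref{Theta}), up to $O(\varepsilon)+o(1)$. With concentration, this proves $\liminf\E\max_{\bm y'\sim\bm y}T_s(\bm y')\ge\Theta(\pi,Y)$.

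The same argument works along subsequences. By compactness and Lemma~\ref{cont}, the bound on the mean is thus uniform in $\bm y$. Finally, rounding $\bm y$ to a grid of mesh $\varepsilon$ changes $T_s$ by $O(\varepsilon)$ and leaves only polynomially many histograms. Concentration and a union bound give (\ref{main}). \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{t2}}

\emph{Part (a).} Theorem~\ref{t1} gives $\max\mathcal S_M\to T_+$. Consider the maximizer (\ref{free}), whose quotient is $T_0>0$. Given $y$, the variable $\sigma^2$ has a positive density on $(0,\infty)$. As $p$ is not a point mass, $y$ and $\sigma^2$ are not monotonically coupled. Keep $\sigma$, and replace $y$ by the nondecreasing function of $\sigma^2$ with law $p$. By the strict rearrangement inequality this lowers $\E[\sigma^2/y]$, and it changes nothing else in (\ref{Theta}). Hence $T_+>T_0$.

For $t\in[0,1]$, give one common type to a fraction $t$ of the species, chosen so that their density histogram tends to $p$. Sort the others into types by density bins of width $\delta$, with no bin boundary at an atom of $p$. The limiting joint law $\pi_t$ is continuous in $t$. By Lemma~\ref{cont} and Example 1, $\Theta(\pi_t,Y)$ moves continuously from $T_0+O(\delta)$ to $T_+$. By Theorem~\ref{t1}, each such value is a limit of elements of $\mathcal S_M$. Taking countably many $t$ and $\delta$ proves (a).

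\medskip
For the remaining parts, write the Hessian divided by $M$ as
\[
\bm A+\frac\theta M\bm u\bm u^\tp,\qquad \bm A=\frac T\rho\operatorname{diag}(1/y_\alpha)+\tilde s\bm W,\qquad\theta=\frac T{\rho_0}-b,\qquad\bm u=(1,\dots,1)^\tp .
\]

\emph{The bound $\liminf\min\mathcal S_M\ge T_D$.} Fix $0<T<T_D$. For non-random compositions, the mean spectral distribution of $\bm A$ converges to the free convolution of the law of $d=T/(\rho y)$ with the semicircle law of variance $\tilde s^2$~\cite{Pastur}. The lower edge of its support is~\cite{Biane}
\[
\max_{\omega\le d_{\min}}\big\{\omega-\tilde s^2\langle(d-\omega)^{-1}\rangle\big\},
\]
where $d_{\min}$ is the lower edge of the law of $d$. Our assumption on $Y$ gives $d_{\min}=T/(\rho Y)$. The expression in braces is negative for $\omega\le0$. For $\omega=T/(\rho w)$ with $w\ge Y$ it equals $\omega(1-\tilde s^2\rho^2w^2\langle a\rangle/T^2)$, which is negative because $T<T_D$. So the limiting spectral distribution gives positive mass to $(-\infty,0)$.

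Let $k(x)=\min\{1,\max\{-x,0\}\}$. Then $M^{-1}\E\operatorname{Tr}k(\bm A)$ has a positive limit, and this mean is the same for all assignments. The function $M^{-1}\operatorname{Tr}k(\bm A)$ is $O(1/M)$-Lipschitz in the underlying standard Gaussians. It therefore deviates from its mean by $\varepsilon$ with probability at most $2e^{-cM^2\varepsilon^2}$~\cite{GZ}. It is also Lipschitz in $\bm y$ for the maximum norm, and an $\varepsilon$-net of $[1/L,L]^M$ has only $e^{O(M)}$ points. Thus, almost surely for large $M$, $\bm A$ has at least $c'M$ negative eigenvalues for every assignment. The rank-one term removes at most one of them, so $\min\mathcal S_M>T$. With (a), this proves (b) and the first inequality of (c).

\medskip
\emph{The strict inequality in (c).} Choose $T_1\in(T_D,T_0)$, and apply Example 1 with $b$ replaced by $T_1/\rho_0$. The value (\ref{T0}) is then below $T_1$, and $\theta$ vanishes at $T_1$. Hence $\bm A\succeq0$ at $T_1$ for large $M$. From now on we work at $T=T_0$, where consequently $\bm A\succeq2c$ for some $c>0$.

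By concentration, $\bm A\succeq c$ fails with exponentially small probability, and this probability is the same for each fixed assignment. Consider exchanging the densities of two disjoint sets $S_1,S_2$ of size $\lfloor\delta M\rfloor$, matched in order of their indices. There are at most $\binom M{\lfloor\delta M\rfloor}^2$ such exchanges. For all small $\delta$, a union bound shows that, with probability tending to one, every resulting matrix satisfies $\bm A'\succeq c$.

For $\bm A\succ0$, stability is equivalent to $1+\theta\chi(\bm A)\ge0$, where $\chi(\bm A)=\bm u^\tp\bm A^{-1}\bm u/M$. For the original assignment $T_s\to T_0$. Hence $1+\theta\chi(\bm A)\to0$, and in particular $\theta<0$. We shall find an exchange that lowers $\chi$.

Choose an open interval $I$ with $p(I)>0$ and a number $y_2>\sup I$ with $p((y_2,\infty))>0$. Take $I$ so short that $T_0/(\rho y)$ varies by at most $c/2$ on it. Let $\bm x=\bm A^{-1}\bm u$, and let $\bm x^{(\alpha)}$ be the corresponding vector with species $\alpha$ removed. The Schur complement formula gives
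\[
x_\alpha=(\bm A^{-1})_{\alpha\alpha}\Big(1-\tilde s\sum_{\gamma\ne\alpha}W_{\alpha\gamma}x^{(\alpha)}_\gamma\Big).
\]
With probability tending to one, $\bm A\succ0$ and $\|\bm A\|$ is bounded. Then $(\bm A^{-1})_{\alpha\alpha}$ and $|\bm x^{(\alpha)}|^2/M$ are bounded below. Given the minor, the sum is Gaussian with variance $|\bm x^{(\alpha)}|^2/M$. Thus, for each fixed $K$, $\mathbb P(|x_\alpha|>K)$ is bounded below uniformly in $\alpha$ and large $M$. With probability bounded below, a positive fraction of all species therefore have both $y_\alpha>y_2$ and $|x_\alpha|>K$. For $\delta$ small in terms of $K$, choose $S_1$ among them.

Lower the densities on $S_1$ to $\sup I$. This adds to $\bm A$ a diagonal matrix $\bm\Delta_1$ whose entries on $S_1$ are at least some $c_1>0$. By the Woodbury identity,
\[
\chi(\bm A+\bm\Delta_1)=\chi(\bm A)-\frac1M\bm x_{S_1}^\tp\big[\bm\Delta_1^{-1}+(\bm A^{-1})_{S_1S_1}\big]^{-1}\bm x_{S_1}
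\le\chi(\bm A)-\frac{K^2\delta}{c_1^{-1}+c^{-1}}+o(1).
\]
The vector $\bm x'=(\bm A+\bm\Delta_1)^{-1}\bm u$ has $|\bm x'|^2\le M/c^2$. Among the species with $y_\alpha\in I$, let $S_2$ consist of the $\lfloor\delta M\rfloor$ with smallest $|x'_\alpha|$, so that $|\bm x'_{S_2}|^2\le C\delta M$. Give these species the original densities of $S_1$, which adds a bounded diagonal matrix $\bm\Delta_2$.

The matrix $\bm A''=\bm A+\bm\Delta_1+\bm\Delta_2$ and the matrix $\bm A'$ of the true exchange satisfy $\bm A'-c/2\preceq\bm A''\preceq\bm A'$. Hence $\bm A''\succeq c/2$, and
\[
\chi(\bm A')\le\chi(\bm A'')=\chi(\bm A+\bm\Delta_1)+\frac1M\bm x'^\tp\big(\bm\Delta_2\bm A''^{-1}\bm\Delta_2-\bm\Delta_2\big)\bm x'
\le\chi(\bm A+\bm\Delta_1)+C'\delta ,
\]
with $C'$ independent of $K$ and $\delta$. Fix $K$ with $K^2/(c_1^{-1}+c^{-1})\ge C'+1$, and then fix $\delta$ small enough. We obtain $1+\theta\chi(\bm A')\ge|\theta|\delta-o(1)$.

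Since $\bm A'\succeq c$, this expression is Lipschitz in $T$ near $T_0$, uniformly in $M$. The exchanged composition is therefore still stable at $T_0-c_2$, for some constant $c_2>0$. So $\min\mathcal S_M\le T_0-c_2$ with probability bounded below. Concentration of $\min\mathcal S_M$ then gives $\limsup\min\mathcal S_M\le T_0-c_2$ almost surely. \hfill$\square$

\end{document}
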